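# Sharp signal strength for identifying the driving factors of a high-dimensional individualized treatment rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a coefficient of the optimal individualized treatment rule must be before the data can reveal it. The optimal rule is assumed to be linear, with a bounded $s$-sparse coefficient vector normalized on one known continuous covariate. The covariates are sub-Gaussian and the value function has nondegenerate curvature. The treatment effect, weighted by the conditional density of the normalizing covariate, has Hölder smoothness $\ell\ge1$ in that covariate. We show that the minimal signal strength for exact selection is, up to logarithmic factors,
$$n^{-\ell/(2\ell+1)}+(s/n)^{\ell^2/(2\ell+1)}+\omega .$$
Here $\omega$ bounds the product of the propensity and outcome model errors, and $s$ is capped at $n^{2\ell^2/(2\ell^2+2\ell+1)}$. The dimension satisfies $\log p=n^{o(1)}$, and $s/n$ and $\omega$ are polynomially small. A multiscale de-correlated score attains this threshold in nearly linear time, without incoherence or sparsity of the inverse Hessian. Under two further regularity conditions it also gives Wald intervals at essentially the fixed-dimensional rate. These require $\omega=o(n^{-\ell/(2\ell+1)})$, nuisance coefficients that are prespecified or detectable, and $s$ below $n^{1-1/\ell}$ by a logarithmic factor. This sparsity boundary is sharp.

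**Keywords:** Individualized treatment rule; double robustness; high-dimensional inference; minimax lower bound; variable selection.

## 1 Introduction

An individualized treatment rule assigns each patient a treatment on the basis of the patient's covariates. With electronic health records, the number of covariates $p$ can far exceed the sample size $n$. A central scientific question is then which covariates are the driving factors, meaning those that enter the optimal rule. A covariate may predict the outcome, or change the size of the treatment effect, without ever changing the best decision.

Regression-based methods answer this question within a linear model for the outcome or the contrast (Qian and Murphy, 2011; Shi et al., 2018). In a linear regression with enough observations, coefficients of order $(\log p/n)^{1/2}$ can be selected regardless of their number $s$ (Wainwright, 2009). Classification-based methods avoid such a model by minimizing a convex surrogate of the value (Song et al., 2015).

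Liang et al. (2020) combine a surrogate with doubly robust weights, sample splitting and the de-correlated score of Ning and Liu (2017). Their theory assumes $s\log p=o(n^{1/2})$ and a sparse de-correlation vector. Its target is the minimizer of the surrogate risk, which they connect to the optimal rule through further conditions on the outcomes and the design. Liang et al. (2024) and Liu et al. (2026) also work with surrogates.

If only the sign of the treatment effect is linear, the problem has the structure of the binary response model of Manski (1975). In fixed dimension, the smoothed estimator of Horowitz (1992) converges at the rate $n^{-\ell/(2\ell+1)}$ under smoothness $\ell$, and Wu and Wang (2021) adapt it to treatment rules. In high dimension, Feng et al. (2022) show that the Euclidean minimax rate is $(s/n)^{\ell/(2\ell+1)}$ up to logarithms. Related results appear in Mukherjee et al. (2021) and Chen et al. (2022).

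Thresholding such an estimator is guaranteed to find only coefficients as large as the error of the whole vector. Feng et al. (2024) test a single coefficient without a condition on signal strength, but need an $l_1$-consistent estimate of the de-correlation vector. To our knowledge, the signal strength needed for selection has not been determined. Neither has the rate for one coefficient when the relevant covariates are known but numerous.

In this work, we determine both, up to logarithmic factors, under the conditions of Section 3. Define
$$\varepsilon_n(s)=n^{-\ell/(2\ell+1)}+(s/n)^{\ell^2/(2\ell+1)}+\omega ,$$
where $\omega$ bounds the product of the two nuisance errors. This is the minimax rate for one coefficient among $s$ known covariates. It is also the threshold for selecting among $p$ covariates, after capping $s$ at a value beyond which the norm bound on the coefficients becomes binding.

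The middle term is the $\ell$th power of the Euclidean rate. For $\ell=2$ and $s=n^{1/2}$, it lowers the required signal from $n^{-1/5}$ to $n^{-2/5}$. It exceeds the fixed-dimensional rate exactly when $s>n^{1-1/\ell}$. For inference at that rate in our setting, square-root sparsity is therefore insufficient when $\ell<2$ and unnecessary when $\ell>2$.

The middle term comes from a form of measurement error. A patient's distance to the decision boundary can be learned only to within $r=(s/n)^{\ell/(2\ell+1)}$. A smooth oscillation of the treatment effect, slightly narrower than $r$, is therefore invisible. It can nevertheless move the boundary by nearly $r^\ell$. Our lower bound makes this precise, and our estimator removes every larger effect of the dimension.

## 2 Method

### 2.1 Setting and pilot estimator

We observe $n$ independent copies of $(X,A,Y)$, with treatment $A\in\{-1,1\}$. Let $\pi(a;x)=\mathrm{pr}(A=a\mid X=x)$, $Q(a;x)=E(Y\mid X=x,A=a)$ and $\Delta(x)=Q(1;x)-Q(-1;x)$. Under consistency and no unmeasured confounding, a rule $D$ has value $E\{Q(D(X);X)\}$.

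Write $X=(X_0,Z)$, where $X_0$ is a continuous scalar and $Z\in R^p$. We assume that
$$\Delta(x)(x_0+z^\top\beta)\ge0\quad\text{for all }x,\tag{1}$$
so that $\mathrm{sgn}(x_0+z^\top\beta)$ is an optimal rule. Fixing the coefficient of $X_0$ identifies the scale, as in Horowitz (1992) and Feng et al. (2022). The vector $Z$ may contain an intercept and discrete covariates.

The working models $\widehat\pi$ and $\widehat Q$ are fitted on separate data and regarded as fixed. They give the doubly robust contrast
$$\Gamma=\widehat Q(1;X)-\widehat Q(-1;X)+A\{Y-\widehat Q(A;X)\}/\widehat\pi(A;X).$$

Let $L=\log(np)$ and $k=\lceil\ell\rceil-1$. Let $K$ be a smooth kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. For a bandwidth $a$, put $K_a(t)=K(t/a)/a$.

We set aside $\lfloor n/L\rfloor$ observations and divide them into $\lceil L^{3k+8}\rceil$ blocks of equal size $N$. The remaining $n_0$ observations form the main sample. The symbol $E_N$ always denotes an average over a previously unused block.

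> **Algorithm 1: Pilot estimator with target accuracy $r$**
>
> 1. Set $b=0$, $a=r^{1/\ell}$ and $s'=\lceil L^4\rceil s$.
> 2. Repeat $\lceil L^3\rceil$ times: add $L^{-1}E_N\{\Gamma ZK_a(X_0+Z^\top b)\}$ to $b$, and keep only the $s'$ entries that are largest in absolute value.
> 3. Return $\bar\beta=b$.

This is iterative hard thresholding with an enlarged sparsity level (Jain et al., 2014). From now on $\bar\beta$ is held fixed, and $T=X_0+Z^\top\bar\beta$.

### 2.2 Newton steps with independent copies

The Taylor coefficients of the smoothed score at $\bar\beta$ are estimated by
$$\widehat M_{j,a}[u_1,\dots,u_j]=\frac1{j!}E_N\Big\{\Gamma ZK_a^{(j)}(T)\prod_{i=1}^jZ^\top u_i\Big\},\qquad j=0,\dots,k .$$
Substituting one noisy vector into several arguments would create bias. We therefore adopt the following convention.

*In (2)–(5), every occurrence of a hatted quantity is an independent copy, computed from unused blocks. In particular, $[\widehat\delta^{\,j}]$ stands for $j$ independent copies of $\widehat\delta$.*

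Fix a working set $S$ that contains the support of $\bar\beta$. Given an estimator $\widehat\delta$ supported on $S$, define
$$\widehat G_a(\widehat\delta)=\sum_{j=0}^k\widehat M_{j,a}[\widehat\delta^{\,j}],\qquad 
\widehat J_a(\widehat\delta)u=-\sum_{j=1}^kj\,\widehat M_{j,a}[\widehat\delta^{\,j-1},u].\tag{2}$$
With independent copies $\widehat J^{(1)},\widehat J^{(2)},\dots$ of $\widehat J_a(\widehat\delta)$, let
$$\widehat\Omega_a(\widehat\delta)=L^{-1}\sum_{t=0}^{\lceil L^3\rceil}\prod_{i=1}^t\big(I-L^{-1}\widehat J^{(i)}_{SS}\big).$$
Matrices indexed by $S$ are padded with zeros to dimension $p$. Starting from zero, apply the update
$$\widehat\delta\ \leftarrow\ \widehat\delta+\widehat\Omega_a(\widehat\delta)\,\widehat G_a(\widehat\delta)\tag{3}$$
$k$ times, and call the result $\widehat\delta_a$. By independence, the expectation of the iterate follows the population Newton iteration, apart from a negligible truncation error.

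Independent samples have been used to estimate polynomial functionals without bias by Kong and Valiant (2018) and Koltchinskii and Li (2023). The random series for an inverse is that of Agarwal et al. (2017).

### 2.3 Multiscale de-correlated score

The noise in (3) has Euclidean size about $\{s/(na)\}^{1/2}$. This stays below the bandwidth only if $a>(s/n)^{1/3}$, whereas we need a bandwidth $h$ close to $(s/n)^{\ell/(2\ell+1)}$. We bridge the gap by writing the Taylor coefficients as sums of differences between successive bandwidths. Fine differences are small but noisy, so we evaluate them at an estimator with low variance. Coarse differences are evaluated at an estimator with low bias.

Let $\ell>1$ and $r=h/L^{C_0}$, where $C_0$ is a sufficiently large constant depending on $\ell$. Define
$$h_i=2^ih,\qquad a_i=\{r\,2^{-i(\ell-1)}\}^{1/\ell}.$$
Let $i_*$ be the first index with $h_{i_*}\ge h^{2/3}$, and write $h_*=h_{i_*}$. The multiscale score is
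$$\widehat R=\widehat M_{0,h}+\sum_{j=1}^k\Big\{\widehat M_{j,h_*}[\widehat\delta_{h_*}^{\,j}]+\sum_{i=0}^{i_*-1}\big(\widehat M_{j,h_i}-\widehat M_{j,h_{i+1}}\big)[\widehat\delta_{a_i}^{\,j}]\Big\}.\tag{4}$$
Put $\widehat J=\widehat J_{h_*}(\widehat\delta_{h_*})$ and $\widehat\Omega=\widehat\Omega_{h_*}(\widehat\delta_{h_*})$. The one-step estimator and the de-correlated score are
$$\widetilde\beta=\bar\beta+\widehat\delta_{h_*}+\widehat\Omega\widehat R,\qquad \widehat U=(I-\widehat J\widehat\Omega)\widehat R.\tag{5}$$
Pairing a fine resolution in one factor with a coarse resolution in another is related to the truncation of higher-order influence functions in Robins et al. (2008).

The next algorithm enlarges $S$ greedily, in the spirit of Needell and Tropp (2009). It accepts a prespecified set $S_0$ of at most $s$ covariates, which may be empty.

> **Algorithm 2: Selection of the driving factors**
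>
> 1. Compute $\bar\beta$ by Algorithm 1, and set $S=S_0\cup\mathrm{supp}(\bar\beta)$.
> 2. Repeat $\lceil L^2\rceil$ times: take the coordinatewise median of $\lceil L^2\rceil$ independent copies of $\widehat U$. Add to $S$ the $s$ indices outside $S$ with the largest absolute medians, or all remaining indices if there are fewer.
> 3. Return $S$ and the coordinatewise median $\widehat\beta$ of $\lceil L^2\rceil$ independent copies of $\widetilde\beta$.

One copy of $\widehat\delta_a$ uses $O(L^{3k})$ blocks, and the whole algorithm uses $O(L^{3k+7})$. Only matrix–vector products are needed. Given the contrasts $\Gamma$, the cost is $O(np)$ arithmetic operations up to a power of $L$.

### 2.4 Confidence intervals

> **Algorithm 3: Confidence interval for $\beta_j$, $j\in S_0$**
>
> 1. With the final $S$ from Algorithm 2, compute $\widetilde\beta$ once more, this time averaging $\widehat M_{0,h}$ in (4) over the main sample.
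> 2. Let $v=\widehat\Omega^\top e_j$, where $\widehat\Omega$ is the realization used in Step 1 and $e_j$ is the $j$th coordinate vector. Let $\widehat\sigma_j^2$ be the sample variance of $\Gamma\,v^\top ZK_h(T)$ on the main sample.
> 3. Return $\widetilde\beta_j\pm1.96\,n_0^{-1/2}\widehat\sigma_j$.

## 3 Theoretical properties

Let $f(x_0\mid z)$ be the conditional density of $X_0$, and put $\psi(x_0,z)=\Delta(x_0,z)f(x_0\mid z)$. The gradient in $b$ of the value of $\mathrm{sgn}(x_0+z^\top b)$ is
$$g(b)=E\{Z\psi(-Z^\top b,Z)\}.$$
We write $\|\cdot\|$ for the Euclidean or operator norm. In addition to (1), we assume the following for fixed constants $c,C>0$ and $B,\ell\ge1$.

- **(C1)** $|Y|\le1$ and $f\le C$. For every $v$, the sub-Gaussian norm of $Z^\top v$ is at most $C\|v\|$. Also $\|\beta\|\le B$ and $\|\beta\|_0\le s$.
- **(C2)** For every $z$, the derivatives of $\psi(\cdot,z)$ of orders $0,\dots,k$ are bounded by $C$. The $k$th derivative is Hölder continuous with exponent $\ell-k$ and constant $C$.
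- **(C3)** $(\beta-b)^\top g(b)\ge c\|\beta-b\|^2$ whenever $\|\beta-b\|\le2B$.
- **(C4)** $c\le\widehat\pi\le1-c$, $|\widehat Q|\le1$, and $\sup|\widehat\pi-\pi|\cdot\sup|\widehat Q-Q|\le\omega$.
- **(C5)** $1\le s\le p$, $\log p=n^{o(1)}$, and $\max(s/n,\omega)\le n^{-c}$.

Condition (C2) asks for no smoothness in $z$, and $\Delta$ may depend on all $p$ covariates. By (1), the left side of (C3) equals $E|Z^\top(\beta-b)\psi(-Z^\top b,Z)|$, which is always nonnegative. By the Paley–Zygmund inequality and the sub-Gaussian tails, (C3) holds with some positive constant under three simpler conditions:

- $|\Delta(x)|\ge c\min(|x_0+z^\top\beta|,1)$;
- the eigenvalues of $E(ZZ^\top)$ are bounded below;
- $f$ is bounded below on every bounded interval of $x_0$, uniformly in $z$.

The tuning uses $\ell$, $s$ and $\omega$. All limits below are uniform over the laws and working models that satisfy the stated conditions.

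**Theorem 1.** *Assume (1) and (C1)–(C5), with $\ell>1$. There are constants $C_0,C_1$, depending only on $\ell$, for which the following holds. Suppose that, for some fixed $c'>0$,*
$$\max\big\{L^{C_0}(s/n)^{\ell/(2\ell+1)},\ \omega^{1/\ell}\big\}\le h\le n^{-c'},\tag{6}$$
*and put $\lambda=L^{C_1}\{h^\ell+(nh)^{-1/2}\}$. Suppose that every nonzero $\beta_j$ with $j\notin S_0$ satisfies $|\beta_j|\ge\lambda$. Then, with probability tending to one, Algorithm 2 gives*
$$\mathrm{supp}(\beta)\subseteq S,\qquad\|\widehat\beta-\beta\|_\infty\le\lambda/3 .$$
*The choice $h=L^{C_0}\varepsilon_n(s)^{1/\ell}$ makes $\lambda$ at most a power of $L$ times $\varepsilon_n(s)$.*

*For $\ell=1$, Algorithm 1 with $r=\varepsilon_n(s)$ satisfies the same error bound with $\lambda=L^{C_1}\varepsilon_n(s)$.*

When $S_0$ is empty, thresholding at $\lambda/2$ recovers the support and signs of $\beta$. When $S_0$ contains the support, as it can when $p=s$, no condition on signal strength is needed.

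**Theorem 2.** *Assume the conditions of Theorem 1 with $\ell>1$. Assume also that $\mathrm{var}(Y\mid X,A)\ge c$, that $|\Delta(x)|\le C|x_0+z^\top\beta|$, and that $nh^{2\ell+1}\to0$. For $j\in S_0$, Algorithm 3 satisfies*
$$n_0^{1/2}(\widetilde\beta_j-\beta_j)/\widehat\sigma_j\to N(0,1)$$
*in distribution, and its interval has length $O_p\{(nh)^{-1/2}\}$.*

Suppose that $\omega=o(n^{-\ell/(2\ell+1)})$ and that $s$ is smaller than $n^{1-1/\ell}$ by a sufficiently high power of $L$. Then (6) allows $nh^{2\ell+1}$ to tend to zero arbitrarily slowly. The interval thus has the same order of length as an undersmoothed interval in fixed dimension.

The next theorem shows that each term of $\varepsilon_n(s)$ is necessary. Let
$$s_\dagger=n^{2\ell^2/(2\ell^2+2\ell+1)},$$
which is the solution of $(s/n)^{\ell^2/(2\ell+1)}=s^{-1/2}$.

**Theorem 3.** *Let $\ell\ge1$ and assume (C5). In (C1)–(C4), let $c$ be sufficiently small and $C$ sufficiently large, depending on $\ell$ and $B$. There is $c_0>0$ such that, for all large $n$ and all*
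$$0<\mu\le c_0\big\{n^{-\ell/(2\ell+1)}+(s/n)^{\ell^2/(2\ell+1)}(\log n)^{-\ell/2}+\omega\big\},\tag{7}$$
*every test of $\beta_1=0$ against $\beta_1=\mu$ has maximal type I and type II error probabilities summing to at least $1/2$.*

*This remains true when the covariate distribution and the support of the other coefficients are known. If $s\le s_\dagger$, it also remains true when every nonzero coefficient is required to be at least $\mu$ in absolute value.*

**Corollary 1.** *Under (1) and (C1)–(C5), with constants as in Theorem 3, put $s_*=\min(s,\lfloor s_\dagger\rfloor)$. There is $C_2$, depending only on $\ell$, such that the following hold.*

*(a) If all nonzero coefficients are at least $L^{C_2}\varepsilon_n(s_*)$ in absolute value, the support and signs of $\beta$ can be recovered in nearly linear time, with probability tending to one.*

*(b) If they are only required to be at least $c_0(\log n)^{-\ell/2}\varepsilon_n(s_*)$, then for large $n$ every selection procedure fails with probability at least $1/4$ under some law in the model.*

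**Remark 1.** The laws used for the first two terms of (7) are randomized trials with independent covariates. These terms are therefore not caused by confounding or collinearity. The same laws satisfy the additional conditions on $Y$ and $\Delta$ in Theorem 2. Hence no uniformly valid 95% interval can have length of order $n^{-\ell/(2\ell+1)}$ once $s$ exceeds $n^{1-1/\ell}$ by a sufficiently high power of $\log n$, even if the relevant covariates are known.

## 4 Discussion

The results have a simple reading in terms of the bandwidth. As long as $h$ exceeds the Euclidean estimation error by a logarithmic factor, a coefficient can be estimated with the bias $h^\ell$ and standard deviation $(nh)^{-1/2}$ familiar from fixed dimension. No method can resolve the decision boundary on a substantially finer scale.

The upper and lower bounds differ by logarithmic factors, which we have not optimized. The procedure uses many sample splits in order to attain the rate, and we have not evaluated it numerically. Averaging over repeated splits should be useful in practice.

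For covariates outside $S_0$, Theorem 2 relies on a minimal signal condition. It therefore complements the test of Feng et al. (2024) and does not replace it. Adaptation to $\ell$, and rules without a known continuous driving factor, are left for future work.

## Supplementary Materials

### S1 Preliminaries and the pilot estimator

Constants $c,C$ may change from line to line. We write $u\lesssim v$ if $u\le L^{C'}v$ for all large $n$, with an exponent $C'$ that depends on $\ell$ but not on $C_0$ or $C_1$. The symbols $O$ and $o$ hide no logarithms. A quantity is *polynomially small* if it is bounded by a fixed negative power of $n$. By (C5), such a quantity is eventually below every negative power of $L$.

Conditions (C1) and (C4) give $|\Gamma|\le C$ and
$$|E(\Gamma\mid X)-\Delta(X)|=\Big|\sum_{a=\pm1}a\,\frac{(\pi-\widehat\pi)(Q-\widehat Q)}{\widehat\pi}(a;X)\Big|\le C\omega .$$
We repeatedly use $E\prod_i|Z^\top u_i|^{q_i}\le C\prod_i\|u_i\|^{q_i}$ for fixed exponents, which follows from Hölder's inequality.

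For a fixed vector $\bar\beta$, let $M_{j,a}=E\widehat M_{j,a}$ and
$$M_{j,0}[u_1,\dots,u_j]=\frac{(-1)^j}{j!}E\Big\{Z\psi^{(j)}(-Z^\top\bar\beta,Z)\prod_iZ^\top u_i\Big\},$$
where derivatives of $\psi$ are taken in $x_0$. Condition on $Z$, integrate by parts $j$ times, and use (C2) with the vanishing moments of $K$. The nuisance error contributes at most $C\omega a^{-j}$. Thus, whenever $\omega\le a^\ell\le1$,
$$\|M_{j,0}\|\le C,\qquad\|M_{j,a}-M_{j,0}\|\le Ca^{\ell-j},\qquad 0\le j\le k.\tag{8}$$
These are norms of multilinear maps into Euclidean $R^p$, and the constants do not depend on $p$.

By (1) and continuity, $\psi(-z^\top\beta,z)=0$. Hence $g(\beta)=0$ and $\|g(b)\|\le C\|b-\beta\|$.

**Lemma 1.** *Let $r\ge\max\{(s/n)^{\ell/(2\ell+1)},\omega\}$ be polynomially small. With probability tending to one, $\|\bar\beta-\beta\|\lesssim r$.*

*Proof.* Let $\mathcal H$ denote thresholding to $s'$ entries. We first show that
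$$\|\mathcal H(x)-\beta\|\le\big[1+\{s/(s'-s)\}^{1/2}\big]\|x-\beta\|.\tag{9}$$
We may assume $s'<p$. Let $D$ be the set of discarded indices in the support of $\beta$. At least $s'-s$ retained indices lie outside that support, and each has an entry at least as large in absolute value as those in $D$. Hence $\|x_D\|^2\le s\|x-\beta\|^2/(s'-s)$. Since $\mathcal H(x)+x_D-\beta$ is a coordinate projection of $x-\beta$, (9) follows.

Consider one iteration from $b$ to $b^+$, with $\|b-\beta\|\le2B$ and block average $\widehat g$. By (8) with $b$ in place of $\bar\beta$, we have $\|E\widehat g-g(b)\|\le Cr$. For integer $q\ge2$, each coordinate of a summand has $q$th absolute moment at most $q!C^qa^{1-q}$. Bernstein's inequality therefore gives
$$\|\widehat g-E\widehat g\|_\infty\lesssim(na)^{-1/2}\le r\,s^{-1/2}$$
outside an event of probability $n^{-1}$. By (C3),
$$\|b+L^{-1}g(b)-\beta\|\le(1-c/L)\|b-\beta\|.$$

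Apply (9) to the restriction of $b+L^{-1}\widehat g$ to the union of the supports of $b$, $b^+$ and $\beta$. This union has at most $3s'$ elements, and the factor in (9) is $1+O(L^{-2})$. We obtain
$$\|b^+-\beta\|\le(1-c/L)\|b-\beta\|+L^{C'}r.$$
The iterates thus stay within $2B$ of $\beta$. After $\lceil L^3\rceil$ steps the initial error has been multiplied by at most $e^{-cL^2}$, which proves the lemma. ∎

Lemma 1 proves the case $\ell=1$ of Theorem 1.

### S2 Mean and variance of the multiscale score

Assume $\ell>1$ and (6). Then $r=h/L^{C_0}$ satisfies the hypothesis of Lemma 1. We condition on a pilot satisfying its conclusion, and on a set $S\supseteq\mathrm{supp}(\bar\beta)$ with $|S|\lesssim s$. Every working set in Algorithm 2 has this form and depends only on earlier blocks. Put
$$\delta^*=\beta-\bar\beta,\qquad m=\|\beta_{S^c}\|.$$
Then $m\le\|\delta^*\|\lesssim r$. In particular, $\|\delta^*\|\le h$ when $C_0$ is large.

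For deterministic $\delta$, let $G_a(\delta)=\sum_jM_{j,a}[\delta^j]$ and $J_a(\delta)=-\nabla G_a(\delta)$. The matrix $J_a(\delta)$ is symmetric. Taylor's theorem gives $G_0(\delta^*)=g(\beta)+O(\|\delta^*\|^\ell)$. Together with (8), this yields
$$\|G_a(\delta^*)\|\le Ca^\ell\qquad(h\le a\le1).\tag{10}$$
For $\|\delta\|\le1$, (8) also gives
$$G_a(\delta)-G_a(\delta^*)=J_a(\delta)(\delta^*-\delta)+O(\|\delta^*-\delta\|^2).\tag{11}$$

Let $H=-\nabla g(\beta)=E\{ZZ^\top\psi'(-Z^\top\beta,Z)\}$. By (C1)–(C3), its eigenvalues lie between two positive constants. By (C2) and (8), $J_a(\delta)=H+o(1)$ whenever $h\le a\to0$ and $\|\delta\|\to0$.

For a random vector $\xi$, define
$$\sigma(\xi)=\sup_{\|v\|=1}\mathrm{var}(v^\top\xi)^{1/2},\qquad\|\xi\|_*=(E\|\xi_S\|^2)^{1/2}.$$
Then $\sigma$ is subadditive, and $\|\xi\|_*\le\|E\xi\|+|S|^{1/2}\sigma(\xi)$.

For a random matrix $F$, let $\nu(F)$ be the supremum of $\sigma(Fy)$ over unit vectors $y$ supported on $S$. If $\xi$ is independent of $F$, conditioning on $\xi$ gives
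$$\sigma(F\xi_S)\le\nu(F)\|\xi\|_*+\|EF\|\,\sigma(\xi).\tag{12}$$

**Lemma 2.** *Let $\widehat M$ be $\widehat M_{j,a}$ or $\widehat M_{j,a}-\widehat M_{j,2a}$, with mean $M$. Let $\xi_1,\dots,\xi_j$ be supported on $S$, and independent of each other and of $\widehat M$. Then $\widehat M[\xi_1,\dots,\xi_j]$ has mean $M[E\xi_1,\dots,E\xi_j]$, and*
$$\sigma\big(\widehat M[\xi_1,\dots,\xi_j]\big)\lesssim(na)^{-1/2}\prod_i\frac{\|\xi_i\|_*}{a}+\|M\|\sum_i\sigma(\xi_i)\prod_{i'\ne i}\|\xi_{i'}\|_* .$$

*Proof.* The mean follows from multilinearity. Fix a unit vector $v$. Since $f\le C$, the conditional variance of $v^\top\widehat M[\xi_1,\dots,\xi_j]$ given the $\xi_i$ is at most $CN^{-1}a^{-2j-1}\prod_i\|\xi_i\|^2$. This gives the first term.

The conditional mean is $v^\top M[\xi_1,\dots,\xi_j]$. Given all arguments except the $i$th, it is a linear function of $\xi_i$ with norm at most $\|M\|\prod_{i'\ne i}\|\xi_{i'}\|$. The Efron–Stein inequality gives the second term. ∎

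**Lemma 3.** *Let $a\ge h$, and suppose that $a$ and $s/(na^3)$ are polynomially small. Then*
$$\|E\widehat\delta_a-\delta^*\|\le C(a^\ell+m),\qquad\sigma(\widehat\delta_a)\lesssim(na)^{-1/2}.$$
*With $J=J_a(E\widehat\delta_a)$, the matrices $\widehat J_a(\widehat\delta_a)$ and $\widehat\Omega_a(\widehat\delta_a)$ have means $J$ and $J_{SS}^{-1}+O(e^{-cL^2})$, respectively. Both satisfy $\nu\lesssim(na^3)^{-1/2}$.*

*Proof.* Suppose that the current iterate $\widehat\delta$ has mean $\delta=O(a)$ and $\sigma(\widehat\delta)\lesssim(na)^{-1/2}$. This is true at the start. Then
$$\|\widehat\delta\|_*\lesssim a+\{s/(na)\}^{1/2}\lesssim a,$$
and Lemma 2 gives
$$\sigma\{\widehat G_a(\widehat\delta)\}\lesssim(na)^{-1/2},\qquad\nu_0:=\nu\{\widehat J_a(\widehat\delta)\}\lesssim(na^3)^{-1/2}.$$

Let $F_i=I-L^{-1}\widehat J^{(i)}_{SS}$. These matrices are independent and symmetric, and $\|EF_i\|\le1-c/L$. Summing a geometric series gives
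$$E\widehat\Omega_a(\widehat\delta)=J_a(\delta)_{SS}^{-1}+O(e^{-cL^2}).$$
Since $|S|\nu_0^2=o(1)$, every fixed $y$ supported on $S$ satisfies
$$E\|F_iy\|^2\le\{(1-c/L)^2+L^{-2}|S|\nu_0^2\}\|y\|^2\le\|y\|^2 .$$
For unit vectors $v,y$ supported on $S$, the Efron–Stein inequality now gives
$$\mathrm{var}(v^\top F_1\cdots F_ty)\le\frac{\nu_0^2}{L^2}\sum_{i=1}^tE\|F_{i-1}\cdots F_1v\|^2\,E\|F_{i+1}\cdots F_ty\|^2\le\frac{t\nu_0^2}{L^2}.$$
Summing standard deviations over $t$ shows that $\nu\{\widehat\Omega_a(\widehat\delta)\}\lesssim\nu_0$.

By (10) and (11), $\|G_a(\delta)\|=O(a)$, so $\|\widehat G_a(\widehat\delta)\|_*\lesssim a$. By (12), the next iterate again has $\sigma\lesssim(na)^{-1/2}$.

The matrix $I-J_a(\delta)_{SS}^{-1}J_a(\delta)$ is bounded and annihilates vectors supported on $S$. By (10) and (11), the mean $\delta^+$ of the next iterate therefore satisfies
$$\|\delta^+-\delta^*\|\le C\big(a^\ell+m+\|\delta-\delta^*\|^2\big).$$
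In particular $\delta^+=O(a)$, which completes the induction. After $t\le k$ steps the error of the mean is at most $C(a^\ell+m+a^{2^t})$. Finally, $2^k\ge\ell$. ∎

Lemma 3 applies to every estimator $\widehat\delta_a$ in (4). Indeed, $s/n\le r^{2+1/\ell}$, so $s/(nh_*^3)\le r^{1/\ell}$. For $i<i_*$ we have $2^i<h^{-1/3}$. Hence, for large $n$,
$$r\ge a_i^\ell\ge rh^{(\ell-1)/3}\ge h^\ell,\qquad s/(na_i^3)\le(r^2/h)^{(\ell-1)/\ell}.$$

Write $\delta^\circ=E\widehat\delta_{h_*}$, $J^\circ=J_{h_*}(\delta^\circ)$, and $\widehat R=\widehat M_{0,h}+\widehat R_+$.

**Lemma 4.** *The multiscale score satisfies*
$$E\widehat R=J^\circ(\delta^*-\delta^\circ)+O(h^\ell)+o(m),\qquad\sigma(\widehat R_+)\lesssim L^{-C_0}(nh)^{-1/2}.$$

*Proof.* To compute $E\widehat R$, replace each factor in (4) by its mean. If every vector argument were $\delta^*$, the sum would telescope to $G_h(\delta^*)=O(h^\ell)$. We bound the changes caused by the actual arguments.

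By (11) and Lemma 3, the change at bandwidth $h_*$ is
$$J^\circ(\delta^*-\delta^\circ)+O(h_*^{2\ell}+m^2).$$
Here $h_*^{2\ell}=O(h^{4\ell/3})$ and $m^2=o(m)$.

At level $i$, both $\delta^*$ and $E\widehat\delta_{a_i}$ have norm $O(h)$. Also $\|M_{j,h_i}-M_{j,h_{i+1}}\|\le Ch_i^{\ell-j}$. The change is therefore at most
$$Ch_i^{\ell-1}(a_i^\ell+m)=Ch^{\ell-1}r+Ch_i^{\ell-1}m .$$
Summing over $i<i_*$ gives $O(Lh^{\ell-1}r+h_*^{\ell-1}m)$. This proves the first claim.

For the variance, Lemmas 2 and 3 show that the terms at bandwidth $h_*$ have
$$\sigma\lesssim(nh_*)^{-1/2}\le h^{1/6}(nh)^{-1/2}.$$
At level $i$,
$$\|\widehat\delta_{a_i}\|_*\lesssim r+\{s/(na_i)\}^{1/2}\lesssim2^{i/2}r\le(r/h)h_i .$$
Since $j\ge1$ and $a_i\ge h$, Lemma 2 bounds the contribution of this level by
$$\sigma\lesssim\frac rh(nh_i)^{-1/2}+h_i^{\ell-1}(na_i)^{-1/2}\le\big(L^{-C_0}+h_*^{\ell-1}\big)(nh)^{-1/2}.$$
There are $O(L)$ levels, and both $h^{1/6}$ and $h_*^{\ell-1}$ are polynomially small. ∎

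We record three consequences. First, the matrix $J^\circ-J^\circ(J^\circ_{SS})^{-1}J^\circ$ annihilates vectors supported on $S$, and $J^\circ=H+o(1)$. Therefore
$$E\widehat U=U+O(h^\ell)+o(m),\qquad U:=(H-HH_{SS}^{-1}H)\beta .\tag{13}$$

Second, $\|E\widehat R\|=O(h_*)$ and $\sigma(\widehat R)\lesssim(nh)^{-1/2}$. Since $s/(nh_*^3)$ is polynomially small, applying (12) to $\widehat\Omega$ and then to $\widehat J$ gives
$$\sigma(\widetilde\beta)+\sigma(\widehat U)\lesssim(nh)^{-1/2}.\tag{14}$$

Third, suppose that $m=0$, and put $\xi=\widehat\delta_{h_*}-\delta^*+\widehat\Omega(M_{0,h}+\widehat R_+)$, using the realizations in (5). Lemmas 3 and 4, together with (12), give
$$\widetilde\beta-\beta=\widehat\Omega(\widehat M_{0,h}-M_{0,h})+\xi,\qquad\|E\xi\|\le Ch^\ell,\qquad\sigma(\xi)\lesssim L^{-C_0}(nh)^{-1/2}.\tag{15}$$
We fix $C_0$ large enough that $\sigma(\xi)=o\{(nh)^{-1/2}\}$.

### S3 Proofs of Theorems 1 and 2

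*Proof of Theorem 1.* By Chebyshev's inequality, each coordinate of a copy of $\widehat U$ or $\widetilde\beta$ is within two standard deviations of its mean with probability at least $3/4$. Its median has the same property except with probability $e^{-cL^2}$. By (14) and a union bound, we may therefore assume that all medians in Algorithm 2 are within $L^{C'}(nh)^{-1/2}$ of their conditional means. Take $C_1=C'+1$.

Define
$$\mathcal E(S)=\min_{\mathrm{supp}(x)\subseteq S}(\beta-x)^\top H(\beta-x),$$
so that $cm^2\le\mathcal E(S)\le Cm^2$. If $x$ is the minimizer, then $U=H(\beta-x)$ and $U_S=0$. Hence $\mathcal E(S)=U^\top\beta$.

Suppose that $D=\mathrm{supp}(\beta)\setminus S$ has $q\ge1$ elements. The Cauchy–Schwarz inequality gives $\|U_D\|\ge cm$. Since $S_0\subseteq S$, we also have $m\ge q^{1/2}\lambda$.

By (13), on any set of $q$ indices the median score differs from $U$ in Euclidean norm by at most
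$$Ch^\ell+o(m)+q^{1/2}L^{C'}(nh)^{-1/2}=o(m).$$
Let $D'$ consist of the $q$ indices outside $S$ with the largest absolute medians. Then $\|U_{D'}\|\ge\|U_D\|-o(m)\ge cm$. All of $D'$ is added to $S$, because $q\le s$.

Evaluating the quadratic form at $x+U_{D'}/\|H\|$ gives
$$\mathcal E(S\cup D')\le\mathcal E(S)-\|U_{D'}\|^2/\|H\|\le(1-c)\mathcal E(S).$$
After $\lceil L^2\rceil$ rounds, $m\le Ce^{-cL^2}<\lambda$, which forces $m=0$. Now (15) and the bound on the medians give
$$\|\widehat\beta-\beta\|_\infty\le Ch^\ell+L^{C'}(nh)^{-1/2}\le\lambda/3.$$

Finally, $h=L^{C_0}\varepsilon_n(s)^{1/\ell}$ satisfies (6). It also satisfies $(nh)^{-1/2}\le\varepsilon_n(s)$, because $\varepsilon_n(s)^{2+1/\ell}\ge1/n$. ∎

*Proof of Theorem 2.* By Theorem 1, we may condition on a final set $S$ with $m=0$. Expansion (15) also holds when $\widehat M_{0,h}$ is computed on the main sample. Since $nh^{2\ell+1}\to0$, we have $\xi_j=o_p\{(nh)^{-1/2}\}$.

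By Lemma 3, $v=\widehat\Omega^\top e_j$ satisfies $E\|v-H_{SS}^{-1}e_j\|^2\to0$. Hence $c\le\|v\|\le C$ with probability tending to one.

Given such a $v$, coordinate $j$ of the leading term in (15) is a centered average of $n_0$ independent copies of $\zeta=\Gamma\,v^\top ZK_h(T)$. Its moments satisfy $E|\zeta|^q\le Ch^{1-q}$ for $1\le q\le4$.

To bound its variance below, write $\tau=x_0+z^\top\beta$. For $\tau\ne0$, the bound on $\Delta$ and (C2) give
$$Cf(x_0\mid z)\ge\psi(x_0,z)/\tau\ge\psi'(-z^\top\beta,z)-C|\tau|^{\min(\ell-1,1)}.$$
On the support of $K_h(T)$ we have $|\tau|\le h+|Z^\top\delta^*|$. Also $E(\Gamma^2\mid X)\ge c$, by the condition on the variance of $Y$. Therefore
$$hE\zeta^2\ge c\,v^\top Hv-o(1),$$
and $\mathrm{var}(\zeta)$ is of exact order $h^{-1}$.

The Berry–Esseen bound for the standardized average is $O\{(nh)^{-1/2}\}$, which tends to zero. The fourth moment bound gives $\widehat\sigma_j^2/\mathrm{var}(\zeta)\to1$ in probability. Slutsky's lemma completes the proof. ∎

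### S4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* It suffices to construct priors on the two hypotheses whose mixture laws are within total variation distance $1/2$. We treat the three terms of (7) separately and use the construction for the largest.

The covariates are independent. The variable $Z_1$ is uniform on $\{-1,1\}$, and all other covariates, including $X_0$, are standard normal. Take $Y\in\{-1,1\}$, $\widehat\pi=1/2$ and $\widehat Q=0$. For the first two terms we set $\pi=1/2$ and $Q(a;x)=a\Delta(x)/2$. The $\chi^2$ divergence between two such one-observation laws, with contrasts $\Delta,\Delta'$ bounded by one, is at most $CE(\Delta-\Delta')^2$.

Let $\Lambda(t)=\tanh(t)/2$. Let $\kappa$ be a real, even Schwartz function with $\kappa(0)=1$, whose Fourier transform $\mathcal F\kappa$ vanishes on $[-1,1]$. Below, $c_1$ is a sufficiently small constant.

**The first term.** Let $w=n^{-1/(2\ell+1)}$, $\mu\le c_1w^\ell$ and $\gamma=\Lambda(\mu)/\kappa(\mu/w)$. Then $0<\gamma\le\mu$. Define
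$$\Delta_0=\Lambda(X_0),\qquad\Delta_1=\Lambda(X_0)+\gamma Z_1\kappa(X_0/w).$$
The perturbation has Hölder norm $O(c_1)$ and slope $O(c_1)$. Since $\Lambda$ is odd and $\kappa$ is even, $\Delta_1$ vanishes at $X_0=-\mu Z_1$. Its slope is bounded below on $|X_0|\le1$. Outside this interval it has the sign of $X_0$ and is bounded away from zero.

Thus (1) holds for the two contrasts, with $\beta_1=0$ and $\beta_1=\mu$ respectively. Condition (C2) and the sufficient conditions for (C3) hold as well. The $\chi^2$ divergence for one observation is at most $C\gamma^2w\le Cc_1^2/n$. The total variation distance for the sample is therefore at most $1/2$.

**The second term.** Let $d=\lfloor(s-1)/2\rfloor$. If $d<128\log n$, the second term of (7) is of smaller order than the first. We may thus assume $d\ge128\log n$. Set
$$a=(d/n)^{1/(2\ell+1)},\qquad\theta=c_1a^\ell,\qquad w=\theta/(8\log n)^{1/2}.$$
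Then $w^\ell$ has the order of the second term of (7). Let $\mu\le c_1w^\ell$, and define $\gamma$ as above.

*Step 1: the priors.* Draw $\xi$ uniformly from $\{-1,1\}^d$, and put
$$\beta_{2i}=\frac{1/2+\theta\xi_i}{(2d)^{1/2}},\qquad\beta_{2i+1}=\frac{1/2-\theta\xi_i}{(2d)^{1/2}},\qquad i=1,\dots,d.$$
All later coefficients are zero, and $\|\beta\|\le1$ under both hypotheses. The displayed coefficients are at least $1/(3s^{1/2})$. This exceeds $\mu$ when $s\le s_\dagger$.

Define
$$t=X_0+\frac1{2(2d)^{1/2}}\sum_{j=2}^{2d+1}Z_j,\qquad y=y_\xi=\frac1{(2d)^{1/2}}\sum_{i=1}^d\xi_i(Z_{2i}-Z_{2i+1}).$$
Then $X_0+Z^\top\beta=t+\theta y+\beta_1Z_1$. The variable $t$ has a bounded density and is independent of the Gaussian family $(y_\xi)$. Also $\mathrm{cov}(y_\xi,y_{\xi'})=\xi^\top\xi'/d$.

Let $\chi$ be a smooth function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\phi=t+\theta y\,\chi\Big\{\frac{t}{a(1+|y|)}\Big\},\qquad
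\Delta_0=\Lambda(\phi),\qquad\Delta_1=\Lambda(\phi)+\gamma Z_1\kappa\Big(\frac{t+\theta y}{w}\Big).$$
For $j\ge1$, the $j$th derivative of $\phi-t$ in $t$ is $O(\theta a^{-j})$, uniformly in $y$. Its Hölder seminorm of order $\ell$ is $O(\theta a^{-\ell})=O(c_1)$. Hence (C2) holds for both contrasts.

The slope of $\phi$ in $t$ lies in $[1/2,3/2]$. Moreover, $\phi=t+\theta y$ whenever $|t+\theta y|\le\mu$. The argument used for the first term now applies with $t+\theta y$ in place of $X_0$. It verifies (1) and (C3), with $\beta_1=0$ for $\Delta_0$ and $\beta_1=\mu$ for $\Delta_1$.

*Step 2: the signs $\xi$ cannot be learned.* Let $\mathcal D$ consist of $n-1$ observations that are independent given $\xi$. Each is generated from $\Delta_0$ or $\Delta_1$ according to a fixed pattern. Let $\xi'$ be a draw from the posterior given $\mathcal D$, and put $\rho=\xi^\top\xi'/d$.

Consider a reference experiment in which $\mathcal D$ is generated from the contrast $\Lambda(t)$, independently of $\xi$. In that experiment, draw $\xi'$ from $\mathcal D$ by the same rule as before. Hoeffding's inequality shows that $\rho>1/2$ has reference probability at most $e^{-d/8}$.

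For $\iota=0,1$ and every $\xi$,
$$E\{\Delta_\iota-\Lambda(t)\}^2\le C(\theta^2a+\gamma^2w)\le Cc_1^2d/n .$$
The likelihood ratio relative to the reference experiment therefore has second moment at most $\exp(Cc_1^2d)$. By the Cauchy–Schwarz inequality,
$$\mathrm{pr}(\rho>1/2)\le\exp(Cc_1^2d/2-d/16)\le e^{-d/32}\le n^{-4}.\tag{16}$$

*Step 3: changing one observation at a time.* Let $P_i$ be the mixture law in which the first $i$ observations use $\Delta_1$ and the rest use $\Delta_0$, with a common $\xi$. Under $P_i$ and $P_{i-1}$, the vector $\xi$ and the data $\mathcal D$ other than observation $i$ have the same joint law. Hence
$$\mathrm{TV}(P_i,P_{i-1})\le C\gamma\,E|F(X,\mathcal D)|,$$
where $X$ is independent of $\mathcal D$, and $F(X,\mathcal D)$ is the posterior average of $\kappa\{(t+\theta y_\xi)/w\}$ over $\xi$.

Since $F^2\ge0$, we may bound the density of $t$ by a constant before expanding the square. The vectors $\xi$ and $\xi'$ of Step 2 are independent posterior draws given $\mathcal D$. Plancherel's identity therefore gives
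$$EF^2\le CE\int\kappa\Big(\frac{t+\theta y_\xi}{w}\Big)\kappa\Big(\frac{t+\theta y_{\xi'}}{w}\Big)dt
\le Cw\,E\int|\mathcal F\kappa(u)|^2e^{-u^2\theta^2(1-\rho)/w^2}du .$$
Only $|u|\ge1$ contributes. On $\{\rho\le1/2\}$ the exponential is at most $n^{-4}$, and elsewhere it is at most one. By (16), $EF^2\le Cn^{-4}$. Summing over $i$ gives
$$\mathrm{TV}(P_n,P_0)\le C/n .$$

**The third term.** We use the random perturbation argument of structure-agnostic lower bounds (Balakrishnan et al., 2023). Let $\mu\le\omega$. Under the null, use the randomized trial with contrast $\Delta_0=\Lambda(X_0)$.

For the alternative, put $\Delta_1=\Lambda(X_0+\mu Z_1)$. Partition the range of $X_0$ into $n^3$ cells of equal probability, and let $\xi(x)$ take independent random signs on these cells. For treatment $a\in\{-1,1\}$, set
$$\pi(a;x)=\frac{1+a\omega\xi(x)}2,\qquad Q(a;x)=\frac{a\Delta_1(x)}2+\xi(x)\frac{\Delta_0(x)-\Delta_1(x)}{2\omega}.$$
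Then $|Q|\le1/2$, the contrast is $\Delta_1$, and (1) and (C1)–(C4) hold.

Averaging over $\xi(x)$ turns $\pi(a;x)$ into $1/2$ and $\pi(a;x)Q(a;x)$ into $a\Delta_0(x)/4$. These are their null values, and they determine the law of $(A,Y)$ given $X=x$. The mixture thus agrees with the null law whenever the observations occupy distinct cells. That event has probability at least $1-1/n$. ∎

*Proof of Corollary 1.* For (a), apply Theorem 1 with sparsity $s_*$ and $S_0$ empty. This is immediate when $s\le s_\dagger$. Otherwise $\varepsilon_n(s_*)\ge cs_\dagger^{-1/2}$, so the signal condition and $\|\beta\|\le B$ force $\|\beta\|_0\le s_*$ for large $n$.

For (b), apply Theorem 3 with sparsity $s_*$ and $\mu=c_0(\log n)^{-\ell/2}\varepsilon_n(s_*)$. A selection procedure defines a test that rejects when the first covariate is selected. One of the two maximal error probabilities of this test is at least $1/4$. ∎
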